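\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\topic}[1]{\bigskip\noindent{\bf #1}}

\title{Multi-party Computation under Approximate Differential Privacy:\\
Optimality of Randomized Response with a Countdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ honest-but-curious parties who hold one bit each and compute functions of these bits over a broadcast channel. For pure differential privacy, Kairouz, Oh and Viswanath proved that non-interactive randomized response is optimal. We solve the problem for $(\varepsilon,\delta)$-differential privacy, where the published extension of their theorem turns out to be false. In an optimal protocol, each party masks its bit with the parity of a secret geometric counter, and the parties then count down their counters in an adaptively chosen order. Every interactive protocol can be simulated exactly from a protocol of this form, with no loss in any $\varepsilon_i$ or $\delta_i$. The optimal accuracy is therefore the value of an explicit finite linear program, for every function, accuracy measure and prior, and in the worst case. Setting $\delta=0$ recovers the original theorem. We give closed forms for $k$-party XOR and, for small $\delta$, for two-party AND. The interaction cannot be removed: there is a five-party task whose optimum is attained by no protocol with a bounded number of rounds, and the best $r$-round protocols miss it by $e^{-\Theta(r)}$.
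\end{abstract}

\section{Introduction}

In differentially private multi-party computation, parties exchange messages in order to compute functions of their joint data. The transcript must leave each party's input uncertain, even to someone who knows all the other inputs \cite{DMNS06,BNO08,MMPRTV10}. This forces errors, and the basic question is how small they can be made. The question is an optimization over all interactive protocols, of any length, and exact answers are rare.

Kairouz, Oh and Viswanath \cite{KOV14} gave an exact answer when each party holds one bit and asks for pure $\varepsilon_i$-differential privacy. Whatever is to be computed, it is optimal for each party to publish a randomized response and stop. They asked whether their linear programming approach could identify the optimal protocol under approximate, or $(\varepsilon_i,\delta_i)$, differential privacy \cite{DKMMN06}. In later work \cite{KOV15}, they stated that the answer is again non-interactive: each party independently reveals its bit with probability $\delta_i$, and otherwise sends a randomized response. We call this mechanism \emph{four-letter randomized response}.

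Under the privacy condition proposed in \cite{KOV14}, which is \eqref{eq:dp} below, that statement is false. Let one party broadcast a coin of bias $\delta$. On heads everybody reveals their bit, and on tails everybody sends a randomized response. This is $(\varepsilon,\delta)$-private. It computes the XOR of $k$ bits with advantage at least $\delta$, whereas the advantage of four-letter randomized response is exponentially small in $k$. Nor is a shared coin the whole story, since a party can also decide when to spend its $\delta_i$ according to what it has heard.

We determine the optimal protocols. Party $i$ draws a secret geometric counter and publishes its bit masked by the parity of the counter. This message is an ordinary randomized response. Afterwards the party answers only one kind of query: it says whether the counter is zero, and decrements it if it is not. Our main result is that
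\begin{quote}
\emph{randomized response followed by an adaptive countdown is exactly optimal.}
\end{quote}
The parameter $\varepsilon_i$ fixes the law of the counter, and $\delta_i$ bounds the probability that the counter is ever found at zero. The choice of whom to query needs to depend only on a public state with $4^k$ values, and the best choice is given by a finite linear program (Theorem~\ref{thm:main}). If every $\delta_i$ is zero, no query can be afforded, and we obtain the theorem of \cite{KOV14}.

We use the theorem to find exact tradeoffs for AND and XOR (Corollaries~\ref{cor:and} and~\ref{cor:xor}). We also show that two features of the solution are unavoidable (Theorem~\ref{thm:necessary}). The queries must depend on the task as soon as one $\delta_i$ is positive. And their number, although it has an exponential tail, cannot in general be bounded.

The proof in \cite{KOV14} keeps only one property of a protocol, namely that the likelihood of each transcript is a rank-one tensor. For $\delta>0$ this relaxation is not tight, even for two-party AND (Remark~\ref{rem:rank}). We instead follow the posterior probabilities of the bits through the whole conversation and round them to a grid with four points per party. Rounding leaves the privacy parameters unchanged. The main step is to show that the rounded process can itself be run as a protocol.

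\topic{Related Work.}
Goyal, Mironov, Pandey and Sahai \cite{GMPS13} found the exact tradeoffs for two-party AND and XOR under pure privacy, and \cite{KOV14} extended this to all functions and all $k$. The statement for $\delta>0$ appears in \cite{KOV15} and in \cite[Section~5]{KOVcomp}.

The closest later results are simulation theorems for interactive mechanisms. Vadhan and Wang \cite{VW21} showed that a purely private interactive mechanism on two inputs is a post-processing of randomized response. Lyu \cite{Lyu22} and Vadhan and Zhang \cite{VZ23} proved the analogue for approximate privacy with four-letter randomized response. Henzinger, Safavi and Vadhan \cite{HSV24} gave a simulator that delays its access to part of that response. These theorems assume privacy against \emph{every} behavior of the other side. They recover the conclusion of \cite{KOV15} under that stronger requirement (see Section~\ref{sec:discussion}), but for $\delta>0$ they do not apply to the honest-but-curious model. Our simulation applies to every protocol and preserves its privacy slack input by input.

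Several of our tools come from elsewhere. Martingales that move one coordinate at a time were studied by Aumann and Hart \cite{AH86}. The four-point configuration that such a martingale can reach only in unbounded time is classical; it appears in their work and is also known as Tartar's square. The reduction of separate convexity to a finite grid is due to Matou\v{s}ek and Plech\'a\v{c} \cite{MP98}. For a single mechanism, rounding that preserves $\delta$ at chosen values of $\varepsilon$ is used in privacy accounting \cite{DGKKM22}. The passage from flows to memoryless policies is standard for constrained Markov decision processes \cite{Alt99}. Benefits of unbounded interaction are known when the cost is measured by mutual information \cite{MI11,BGPW13}.

\section{Problem formulation}
\label{sec:problem}

We use the model of \cite{KOV14}. Party $i\in[k]$ holds $x_i\in\{0,1\}$ and has private randomness. In each \emph{round} one party, determined by the transcript so far, broadcasts a message. A public coin is a message whose law does not depend on the sender's bit. A protocol must halt with probability one on every input, but its number of rounds need not be bounded. We write $P(\tau|x)$ for the probability of the complete transcript $\tau$ on input $x$. We use the notation of countable message sets; for general messages, probabilities are replaced by densities.

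Fix $\varepsilon_i>0$ and $\delta_i\in[0,1)$, and put
\[
\lambda_i=e^{\varepsilon_i},\qquad \gamma_i=\frac1{\lambda_i},\qquad
p_i=\frac{\lambda_i}{1+\lambda_i},\qquad q_i=1-p_i,\qquad \rho_i=p_i-q_i .
\]
We drop the index when all parties have the same parameters. Let $x^{\oplus i}$ be $x$ with bit $i$ flipped. A protocol is \emph{private} if
\begin{equation}
\prob(\tau\in T\,|\,x)\le \lambda_i\,\prob(\tau\in T\,|\,x^{\oplus i})+\delta_i
\quad\text{for all $i$, all $x$ and all sets $T$ of transcripts.}
\label{eq:dp}
\end{equation}
Equivalently, $\Delta_i(x)\le\delta_i$ for all $i$ and $x$, where
\[
\Delta_i(x)=\sum_\tau\big(P(\tau|x)-\lambda_iP(\tau|x^{\oplus i})\big)_+
\]
is the \emph{slack} of party $i$ on input $x$.

A central observer makes a possibly randomized decision $y$ in a finite set $\cY$ from $\tau$. Party $i$ makes its own decision from $(\tau,x_i)$. For a function $f$ and an accuracy measure $w$, the score of $y$ is $W(x,y)=w(f(x),y)$. Every real table $W$ arises in this way, by taking $f$ injective and duplicating decisions if necessary. We call such a table a \emph{task}. If $a(x)$ is the expected score on input $x$, the \emph{worst-case accuracy} is $\min_xa(x)$. The \emph{average accuracy} is $\sum_x\nu(x)a(x)$, where the prior $\nu$ is uniform unless stated otherwise.

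\topic{Posteriors.}
As a device for the analysis, run the protocol on a uniform input $X$. Unconditioned probabilities and expectations refer to this experiment. Let $Z^t_i$ be the probability that $X_i=1$ given the first $t$ messages. Let $Z^t=(Z^t_1,\dots,Z^t_k)$, which is frozen at its final value $Z=Z(\tau)$ once the protocol halts.

The probability of a partial transcript is a product of $k$ factors, the $i$-th depending on the input only through $x_i$, and a new message changes only the factor of its sender. Hence the bits remain independent given the transcript, and $(Z^t)$ is a martingale from $(\frac12,\dots,\frac12)$ in which only the speaker's coordinate moves. In particular, $\Psi(Z^t)$ is a martingale whenever $\Psi$ is \emph{multi-affine}, that is, affine in each coordinate.

Write $b(z_i,1)=z_i$, $b(z_i,0)=1-z_i$ and $b(z,x)=\prod_ib(z_i,x_i)$. Bayes' rule gives
\begin{align}
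P(\tau|x)&=2^k\,\prob(\tau)\,b(Z(\tau),x),\label{eq:bayes}\\
\Delta_i(x)&=2^k\,\E\Big[\big(b(Z_i,x_i)-\lambda_ib(Z_i,1-x_i)\big)_+\prod_{j\ne i}b(Z_j,x_j)\Big].\label{eq:slack}
\end{align}
Averaging \eqref{eq:slack} over $x$, we get
\begin{equation}
2^{-k}\sum_x\Delta_i(x)=\E\,\varphi_i(Z_i),\qquad\text{where}\quad
\varphi_i(z)=\frac{(|2z-1|-\rho_i)_+}{1-\rho_i}.
\label{eq:phi}
\end{equation}

\topic{Randomized response with a countdown.}
A \emph{countdown protocol} has two stages.
\begin{enumerate}
\item Each party draws a secret counter $N_i\in\{0,1,2,\dots\}$ with $\prob(N_i\ge n)=e^{-n\varepsilon_i}$, independently of everything else. It broadcasts the \emph{report} $x_i\oplus(N_i\bmod 2)$. All parties start out \emph{closed}.
\item A policy, which sees only the transcript and uses public coins, repeatedly either stops or \emph{queries} a closed party $i$. If $N_i=0$, the party says so and becomes \emph{open}. Otherwise it says that $N_i\neq0$ and decreases $N_i$ by one, and its report is flipped.
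\end{enumerate}
The counter is odd with probability $q_i$, so the first stage is Warner's randomized response \cite{War65}. The current report always equals $x_i\oplus(N_i\bmod2)$, so an open party reports its true bit. To \emph{open} a party means to query it until it is open.

A counter that has survived some queries still has its original law. The posterior of a closed party is therefore $p_i$ if its report is $1$ and $q_i$ if its report is $0$. The posterior of an open party is $0$ or $1$. Thus the posterior vector, which we call the \emph{state}, lies in the grid
\[
G=G_1\times\dots\times G_k,\qquad G_i=\{0,q_i,p_i,1\}.
\]
After the first stage the state has the uniform law $\pi_0$ on $\prod_i\{q_i,p_i\}$. A query to party $i$ changes coordinate $i$ by the Markov kernel $Q_i$ given by
\[
Q_i(q_i,0)=Q_i(p_i,1)=1-\gamma_i,\qquad Q_i(q_i,p_i)=Q_i(p_i,q_i)=\gamma_i .
\]
This is the mean-preserving step to the two neighboring points of $G_i$. We also regard $Q_i$ as a kernel on $G$. The protocol is \emph{memoryless} if its policy depends only on the current state.

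Let $S$ be the final state and $\pi$ its law. By \eqref{eq:bayes} and \eqref{eq:slack},
\begin{equation}
\prob(S=s\,|\,x)=2^k\pi(s)b(s,x),\qquad
\Delta_i(x)=2^k\!\!\sum_{s:\,s_i\in\{0,1\}}\!\!\pi(s)b(s,x)=\prob(\text{party $i$ ends open}\,|\,x).
\label{eq:open}
\end{equation}
So a countdown protocol is private exactly when, on every input, each party $i$ ends open with probability at most $\delta_i$.

\topic{Accuracy maximization.}
Let $m_i(s)\ge0$ stand for the expected number of queries to party $i$ made in state $s$, with $m_i(s)=0$ when $s_i\in\{0,1\}$. Counting departures from and arrivals at each state leads to the \emph{flow equation}, an identity of row vectors indexed by $G$:
\begin{equation}
\pi+\sum_im_i=\pi_0+\sum_im_iQ_i .
\label{eq:flow}
\end{equation}
Let $\theta(s,y)$ stand for the probability of stopping at $s$ and deciding $y$. For the observer we obtain the linear program
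\begin{equation}
\begin{aligned}
&\underset{\theta\ge0,\ m\ge0}{\text{maximize}}&&\sum_x\nu(x)a(x)\qquad\text{or}\qquad\min_xa(x)\\
&\text{subject to}&&a(x)=2^k\sum_{s,y}\theta(s,y)\,b(s,x)\,W(x,y)\quad\text{for all }x,\\
&&&\pi(s)=\sum_y\theta(s,y)\ \text{ for all $s$,\quad and $(\pi,m)$ satisfies \eqref{eq:flow},}\\
&&&2^k\sum_{s:\,s_i\in\{0,1\}}\pi(s)\,b(s,x)\le\delta_i\quad\text{for all }i,x .
\end{aligned}
\end{equation}
We call it the \emph{countdown program}. It has $O((k+|\cY|)4^k)$ variables and constraints, which is polynomial in the size of the table $W$. When party $i$ is the one deciding, we use two arrays $\theta^{(0)},\theta^{(1)}$ with the same marginal $\pi$, and compute $a(x)$ from $\theta^{(x_i)}$.

\section{Main Result}
\label{sec:main}

The following theorem shows that nothing is lost by restricting attention to countdown protocols.

\begin{theorem}
\label{thm:main}
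Fix $\varepsilon_1,\dots,\varepsilon_k>0$. For every protocol $P$ there is a memoryless countdown protocol $P^*$, with final state $S$, that has the following properties.
\begin{itemize}
\item[(a)] There is a channel $T$, not depending on the input, such that $P(\tau|x)=\sum_s\prob(S=s|x)\,T(\tau|s)$ for all $\tau$ and $x$.
\item[(b)] The protocols $P$ and $P^*$ have the same slack $\Delta_i(x)$ for every $i$ and $x$.
\end{itemize}
Consequently, for all $\delta_1,\dots,\delta_k$ and every task of the observer or of a party, the maximum accuracy over all private protocols and all decision rules is the value of the countdown program. It is attained by a memoryless countdown protocol. This holds for worst-case accuracy, and for average accuracy under any prior.
\end{theorem}

The simulation is exact on each input. Hence the prior may be correlated, and the single protocol $P^*$ matches the accuracies of $P$ at the observer and at all the parties at once. It also does at least as well as $P$ for any utility that cannot be increased by post-processing. When all $\delta_i=0$, a private countdown protocol makes no queries, since each query opens a party with positive probability. The theorem then reduces to \cite[Theorem~3.1]{KOV14}.

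\subsection{Proof of Theorem \ref{thm:main}}

We first show that every solution of the flow equation comes from a countdown protocol. We then round an arbitrary protocol to such a solution. Finally we check that rounding loses no information and costs no privacy.

We use one estimate twice. A query to party $i$ is a non-trivial mean-preserving step. It therefore raises the expectation of $s_i^2$ by at least a constant $v>0$ that depends only on the grid.

\begin{lemma}
\label{lem:flow}
If $\pi\ge0$ and $m\ge0$ satisfy \eqref{eq:flow}, then $\pi$ is the law of the final state of a memoryless countdown protocol.
\end{lemma}
\begin{proof}
Put $n=\pi+\sum_im_i$. In state $s$, stop with probability $\pi(s)/n(s)$ and query party $i$ with probability $m_i(s)/n(s)$. If $n(s)=0$, stop. Let $D$ be the substochastic transition matrix of this policy. Then \eqref{eq:flow} reads $n=\pi_0+nD$. Since $\sum_is_i^2\le k$, the expected number of queries from any state is at most $k/v$, so $\sum_tD^t$ converges. Hence $n=\pi_0\sum_tD^t$, which says that $n(s)$ is the expected number of visits to $s$. The probability of stopping at $s$ is then $\pi(s)$.
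\end{proof}

For $z\in[0,1]$, let $h^i(z)=(h^i_a(z))_{a\in G_i}$ be the probability vector with mean $z$ carried by two consecutive points of $G_i$ that enclose $z$. For $z\in[0,1]^k$ and $s\in G$, put $h_s(z)=\prod_ih^i_{s_i}(z_i)$. If each $\psi_i$ is affine on every closed interval between consecutive points of $G_i$, then
\begin{equation}
\sum_{s\in G}h_s(z)\prod_i\psi_i(s_i)=\prod_i\psi_i(z_i).
\label{eq:interp}
\end{equation}

\begin{lemma}
\label{lem:round}
For every protocol, the law $\pi(s)=\E\,h_s(Z)$ satisfies \eqref{eq:flow} for some $m\ge0$.
\end{lemma}
\begin{proof}
Consider first a single coordinate $i$, and a random $Z'\in[0,1]$ with mean $z$. For each interior point $a$ of $G_i$ define
\[
c_a=\frac{\E|Z'-a|-|z-a|}{\sum_{a'}Q_i(a,a')\,|a'-a|},
\]
which is non-negative by Jensen's inequality. With $\mathbf 1_a$ the point mass at $a$, we claim the following discrete form of Tanaka's formula:
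\begin{equation}
\E\,h^i(Z')-h^i(z)=\sum_{a\text{ interior}}c_a\big(Q_i(a,\cdot)-\mathbf 1_a\big).
\label{eq:tanaka}
\end{equation}
The functions $|\cdot-e|$ with $e\in G_i$ form a basis of the functions on $G_i$. Indeed, those with $e\in\{0,1\}$ span the affine functions, and each of the others has its own kink. It suffices to pair both sides of \eqref{eq:tanaka} with each basis function.

By \eqref{eq:interp}, the left side gives $\E|Z'-e|-|z-e|$, which is zero for $e\in\{0,1\}$. On the right, a term with $a\neq e$ gives zero, because $Q_i(a,\cdot)$ has mean $a$ and $|\cdot-e|$ is affine between the two neighbors of $a$. For interior $e$, the term $a=e$ gives the numerator of $c_e$. This proves \eqref{eq:tanaka}.

Now condition on the first $t$ messages, and suppose that party $i$ speaks next. Apply \eqref{eq:tanaka} with $z=Z_i^t$ and $Z'=Z_i^{t+1}$. The other coordinates do not move. So the conditional expectation of $h_s(Z^{t+1})-h_s(Z^t)$ equals $(\mu Q_i-\mu)(s)$, where
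\[
\mu(s)=c_{s_i}\prod_{j\ne i}h^j_{s_j}(Z_j^t)\ge0
\]
for interior $s_i$, and $\mu(s)=0$ otherwise. Note also that $h_s(Z^0)=\pi_0(s)$. Taking expectations and summing over the first $t$ rounds, we find that $\pi^t(s)=\E\,h_s(Z^t)$ satisfies
\[
\pi^t-\pi_0=\sum_i(m_i^tQ_i-m_i^t),
\]
with vectors $m_i^t\ge0$ that are non-decreasing in $t$.

Pairing this identity with the function $s_i^2$ gives $v\sum_sm_i^t(s)\le1$. Hence $m_i^t$ has a finite limit $m_i$. The protocol halts almost surely, so $\pi^t\to\pi$, and \eqref{eq:flow} follows.
\end{proof}

\topic{Completing the proof.}
Given $P$, let $\pi(s)=\E\,h_s(Z)$. By the two lemmas, $\pi$ is the final law of a memoryless countdown protocol $P^*$. For $\pi(s)>0$ define the channel
\[
T(\tau|s)=\frac{\prob(\tau)\,h_s(Z(\tau))}{\pi(s)} .
\]
States with $\pi(s)=0$ have $h_s(Z)=0$ almost surely and can be ignored. By \eqref{eq:open}, \eqref{eq:interp} and \eqref{eq:bayes},
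\[
\sum_s\prob(S=s|x)\,T(\tau|s)=2^k\prob(\tau)\sum_sh_s(Z(\tau))\,b(s,x)=2^k\prob(\tau)\,b(Z(\tau),x)=P(\tau|x).
\]
This is (a). The integrand in \eqref{eq:slack} is a product of functions of one coordinate each. The $i$-th factor has a single kink, at $q_i$ or $p_i$, and the other factors are affine. By \eqref{eq:interp}, the integrand has the same expectation under the law of $Z$ as under $\pi$. This is (b).

Suppose now that $P$ is private, and fix a decision rule. Composing the rule with $T$ gives a rule for $P^*$ with the same expected score on every input. Together with the vector $m$ of Lemma~\ref{lem:round}, this is a feasible point of the countdown program. Conversely, by Lemma~\ref{lem:flow} and \eqref{eq:open}, every feasible point is realized by a private memoryless countdown protocol with the rule $\theta(s,y)/\pi(s)$. The program is feasible and its objective is bounded, so it has an optimal solution. \hfill$\square$

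\subsection{Two-party AND computation}

For $\delta=0$, the best worst-case probability of computing $x_1\wedge x_2$ is $\lambda(\lambda^2+\lambda+2)/(1+\lambda)^3$ \cite{GMPS13}. Theorem~\ref{thm:main} gives the exact gain from a small positive $\delta$. The proof is in Appendix~\ref{app:and}.

\begin{corollary}
\label{cor:and}
Let two parties have the same parameters $(\varepsilon,\delta)$. For every private protocol, the worst-case probability that the observer outputs $x_1\wedge x_2$ is at most
\[
\frac{\lambda(\lambda^2+\lambda+2)}{(1+\lambda)^3}+\frac{2(\lambda^2+1)}{\lambda(1+\lambda)^2}\,\delta .
\]
The bound is attained whenever $\delta\le\dfrac{\lambda(\lambda-1)}{(\lambda+1)(\lambda^2+3\lambda-2)}$.
\end{corollary}

The optimal protocol makes at most one query, and only when the two reports disagree. It spends the slack on the transcripts where the observer is undecided.

\subsection{Multi-party XOR computation}

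For XOR there is a closed form for all values of the parameters. The proof is in Appendix~\ref{app:xor}.

\begin{corollary}
\label{cor:xor}
The maximum probability that the observer outputs $x_1\oplus\dots\oplus x_k$, on average or in the worst case, is
\[
\frac12+\frac12\int_0^1\prod_{i:\,\delta_i<u}\rho_i\;du .
\]
With common parameters this is $\frac12+\frac12\big(\delta+(1-\delta)\rho^k\big)$. Four-letter randomized response, with its best decision rule, achieves $\frac12+\frac12\prod_i\big(\delta_i+(1-\delta_i)\rho_i\big)$. This is strictly smaller whenever two of the $\delta_i$ are positive.
\end{corollary}

For example, with $k=2$, $\lambda=3$ and $\delta=\frac12$, the two probabilities are $26/32$ and $25/32$. For fixed $(\varepsilon,\delta)$ and $k\to\infty$, they tend to $(1+\delta)/2$ and $1/2$.

\subsection{Necessity of interaction}

Under pure privacy, one protocol serves all tasks and each party speaks once. Neither property survives when $\delta>0$. The next theorem concerns the observer's average accuracy.

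\begin{theorem}
\label{thm:necessary}
\begin{itemize}
\item[(a)] Let $k\ge2$. Some private protocol is optimal for all tasks if and only if $\delta_1=\dots=\delta_k=0$.
\item[(b)] Let five parties have the same parameters $\varepsilon>0$ and $0<\delta\le3/7$. There are a task and constants $c,C>0$ with the following property. If $g(r)$ is the optimal accuracy minus the supremum of the accuracy over private protocols with at most $r$ rounds, then
\[
e^{-Cr}\le g(r)\le e^{-cr}\qquad\text{for all large }r .
\]
In particular, no protocol with a bounded number of rounds is optimal.
\end{itemize}
\end{theorem}

The lower bound allows public coins and messages of any length. The upper bound holds for every task and every $k$. To see this, cut off an optimal countdown protocol when some party is about to receive its $(n+1)$-st query. The result is private by \eqref{eq:open} and has $O(kn)$ rounds. On every input, the cut occurs with probability at most $\sum_i\prob(N_i\ge n)=\sum_ie^{-n\varepsilon_i}$. The rest of the theorem is proved in Appendix~\ref{app:necessary}.

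\section{Discussion}
\label{sec:discussion}

We close by examining which assumptions of Theorem~\ref{thm:main} can be changed. We use the standard fact that a party can make any mean-preserving split of its own posterior. To move from the distribution $z$ to $z^{(j)}$ with probability $w_j$, it sends $j$ with probability $w_jz^{(j)}(x_i)/z(x_i)$.

\topic{Other privacy profiles.}
Suppose that party $i$ imposes \eqref{eq:dp} for finitely many pairs $(\varepsilon,\delta)$ at once, where $\varepsilon=0$ is now allowed. Let $G_i$ consist of $0$, $1$ and the points $1/(1+e^{\pm\varepsilon})$ for the listed values of $\varepsilon$. Let the first message move the posterior from $\frac12$ to the law $h^i(\frac12)$, and let a query be the mean-preserving step to the two neighboring grid points. The proofs of Lemmas~\ref{lem:flow} and~\ref{lem:round} apply to this grid without change, and \eqref{eq:interp} preserves the slack at every listed $\varepsilon$. So the optimum is again given by a finite linear program, with \eqref{eq:slack} as the privacy constraints.

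For a continuum of constraints we have no finite program, but XOR can still be solved. Let $R\in[0,1]$ be random, and consider the mechanism that publishes $R$ together with the bit flipped with probability $(1-R)/2$. Its slack at level $\varepsilon$ is $\delta_R(\varepsilon)=\E(R-\rho)_+/(1-\rho)$, where $\rho=\tanh(\varepsilon/2)$. Gaussian differential privacy with parameter $\mu$ \cite{DRS22} is the case $R=\tanh(|L|/2)$ with $L\sim N(\mu^2/2,\mu^2)$.

\begin{proposition}
If $k\ge2$ parties each require $(\varepsilon,\delta_R(\varepsilon))$-privacy for all $\varepsilon>0$, then the optimal average and worst-case accuracy for XOR is $\frac12+\frac12\E R^k$.
\end{proposition}
\begin{proof}
Put $R_i=|2Z_i-1|$. The best average accuracy of a given protocol is $\frac12+\frac12\E\prod_iR_i$. By \eqref{eq:phi}, $\E(R_i-\rho)_+\le\E(R-\rho)_+$ for all $\rho\in(0,1)$. Integrating against $k(k-1)\rho^{k-2}d\rho$ gives $\E R_i^k\le\E R^k$. H\"older's inequality then gives $\E\prod_iR_i\le\E R^k$. The bound is attained on every input when all parties run the mechanism with one shared value of $R$.
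\end{proof}
Independent runs of the same mechanism achieve only $\frac12+\frac12(\E R)^k$.

\topic{Larger alphabets.}
Examples in \cite{KOV14} show that interaction can beat randomized response when a party holds several bits. In fact, with three input values no bounded number of rounds suffices, even under pure privacy.

\begin{proposition}
Let two parties hold inputs in $\{1,2,3\}$, and require pure $\varepsilon$-privacy between any two values of an input, for some $\varepsilon>0$. There is a task whose optimal average accuracy is attained, but not by any protocol with a bounded number of rounds.
\end{proposition}
\begin{proof}
Under the uniform prior, privacy says that both final posteriors lie in the hexagon $H$ of distributions whose entries have ratios at most $\lambda$. Its vertices are the distributions $v_J$, for non-empty proper $J\subset\{1,2,3\}$, that are proportional to $\lambda$ on $J$ and to $1$ elsewhere. Put $a=(v_{12}+v_{13})/2$ and $a'=(v_2+v_3)/2$. The points $v_1$, $a$, the uniform distribution, $a'$ and $v_{23}$ lie on a line, with strictly decreasing first entries.

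Let each party first split its posterior between $a$ and $a'$. While both posteriors are in $\{a,a'\}$, let party 1 move if they are equal and party 2 otherwise. A move splits $a$ between $v_1$ and $a'$, or $a'$ between $a$ and $v_{23}$. Almost surely this ends at one of
\[
(v_1,a),\qquad(a',v_1),\qquad(v_{23},a'),\qquad(a,v_{23}).
\]
Finally, split the remaining $a$ or $a'$ between the two vertices that define it, which does not change its first entry. This private protocol ends in a set $\Sigma$ of eight pairs of vertices.

For each vertex $u$, choose $\ell_u:\{1,2,3\}\to\mathbb R$ whose mean is zero under $u$ and negative under every other point of $H$. Take $\cY=\Sigma$ and $W(x,y)=\ell_{y_1}(x_1)+\ell_{y_2}(x_2)$. The optimal accuracy is $0$, and a private protocol attains it only if it ends in $\Sigma$ almost surely.

In such a protocol, the first entries of the two posteriors form a planar martingale that moves one coordinate at a time. It ends in a set of four points, no two of which share a coordinate. A step that ends in this set almost surely must therefore be trivial. If the number of rounds is bounded, backward induction shows that the starting point $(\frac13,\frac13)$ is one of the four points, which is false.
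\end{proof}

\topic{Parties who deviate.}
Like \eqref{eq:dp} itself, a countdown protocol relies on the parties being honest. A party who controls the policy and ignores the rules could open everyone. Suppose instead that each party's strategy must be $(\varepsilon_i,\delta_i)$-private against arbitrary behavior of the others. For finite message sets and bounded interaction, \cite[Theorem~3]{Lyu22} states that such a strategy is a mixture of four input-independent strategies, weighted by the output probabilities of four-letter randomized response. The whole transcript can then be simulated from those responses, so they are optimal in that model. Corollary~\ref{cor:xor} separates the two models for $\delta>0$. The exact tradeoff when only some of the parties may deviate remains open.

\appendix
\section{Appendix}

Throughout, $o_i(s)$ is $1$ if $s_i\in\{0,1\}$ and $0$ otherwise, and $O_i$ is its value at the final state.

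\subsection{Proof of Corollary \ref{cor:and}}
\label{app:and}

The claimed accuracy can be written as $A=p^2+2pq^2+2pq(1+\gamma^2)\delta$. Let $e_x$ be the probability of error on input $x$.

\topic{Upper bound.}
By Theorem~\ref{thm:main}, we may assume a countdown protocol whose decision depends only on $S$. Write $b_x=b(s,x)$ and define
\begin{align*}
L(s)&=\min\{(\lambda+\gamma)b_{11},\,b_{01}+b_{10}\}+o_1(s)(b_{01}+\gamma^2b_{10})+o_2(s)(b_{10}+\gamma^2b_{01}),\\
B(s)&=b_{01}+b_{10}-\frac{(1-s_1/p)(1-s_2/p)}{\lambda-\gamma}.
\end{align*}
By \eqref{eq:open} and privacy,
\[
4\,\E L(S)\le(\lambda+\gamma)e_{11}+e_{01}+e_{10}+2(1+\gamma^2)\delta .
\]
Both $L$ and $B$ are symmetric in the two parties, and $B$ is multi-affine. We compare them in three cases.
\begin{itemize}
\item If both parties are closed, then $L=B$. The common value is $(\lambda+\gamma)q^2$ at $(q,q)$, and $b_{01}+b_{10}$ at the other three states.
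\item If $s_1=0$, then $L(s)\ge s_2$ for all $s_2\in G_2$. Also $s_2\ge B(s)$ for $s_2\in\{q,p\}$.
\item If $s_1=1$, then $L(s)=(1+\gamma^2)(1-s_2)$ for all $s_2\in G_2$. This is at least $B(s)$ for $s_2\in\{q,p\}$, because $B(1,q)=(1+\gamma^2)p$ and $B(1,p)=q$.
\end{itemize}
Let $S'$ be the state just after the first party opens, or the final state if nobody opens. After an opening only the other coordinate can move, and it moves as a martingale. The three cases therefore give $\E[L(S)\,|\,S']\ge B(S')$. By optional stopping, $4\,\E B(S')=4B(\frac12,\frac12)=2-\gamma\rho$. Hence
\begin{equation}
(\lambda+\gamma)e_{11}+e_{01}+e_{10}\ge2-\gamma\rho-2(1+\gamma^2)\delta .
\label{eq:andbound}
\end{equation}
Since $\lambda+\gamma+2=1/(pq)$ and $pq(2-\gamma\rho)=1-p^2-2pq^2$, we get $\max_xe_x\ge1-A$.

\topic{An optimal protocol.}
Put $\alpha=\delta/\rho$ and $\beta=q-2\gamma\delta$. The hypothesis on $\delta$ is equivalent to $\alpha\le\beta$, and we have $\beta<\frac12$. If the two reports agree, output their common value. If they differ, do one of the following.
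\begin{itemize}
\item For each $i\in\{1,2\}$, with probability $\alpha$, query party $i$ once and output its updated report.
\item With probability $\beta-\alpha$, output $1$.
\item With the remaining probability, output $0$.
\end{itemize}
Party $i$ opens only if $N_i=0$, the other report differs from $x_i$, and $i$ is queried. This has probability at most $(1-\gamma)p\alpha=\delta$, so the protocol is private.

A query always corrects a wrong report, and it keeps a correct report with probability $1-\gamma^2$. It follows that
\begin{align*}
1-e_{11}&=p^2+2pq\big(\beta+\alpha(1-\gamma^2)\big),\\
e_{01}=e_{10}&=pq+(p^2+q^2)\beta,\\
e_{00}&=q^2+2pq\big(\beta-\alpha(1-\gamma^2)\big)\le e_{01}.
\end{align*}
Using $\alpha(1-\gamma^2)=\delta(1+\gamma)^2$ and $\gamma(p^2+q^2)=pq(1+\gamma^2)$, we find $e_{11}=e_{01}=1-A$. \hfill$\square$

\begin{remark}
\label{rem:rank}
The rank-one relaxation of \cite{KOV14} is not tight for small $\delta>0$.
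\end{remark}
To see this, put $\pi(0,1)=\pi(1,0)=\delta/4$. Choose $\pi$ on the four closed states so that $4\sum_s\pi(s)b(s,x)=1$ for all $x$. The four vectors $b(s,\cdot)$ with $s$ closed form a basis, so this is possible, and the masses are positive for small $\delta$. The channel $4\pi(s)b(s,x)$ has rank-one columns and satisfies \eqref{eq:dp}. With the best decisions, the left side of \eqref{eq:andbound} equals
\[
4\sum_{s\text{ closed}}\pi(s)B(s)=2-\gamma\rho-2\delta B(0,1)=2-\gamma\rho-\frac{2\delta}{1-\gamma^2}.
\]
This violates \eqref{eq:andbound}, so no private protocol performs as well.

\subsection{Proof of Corollary \ref{cor:xor}}
\label{app:xor}

By Theorem~\ref{thm:main}, it suffices to consider countdown protocols. Given the final state the bits are independent, so the best guess of their XOR is correct with probability $\frac12+\frac12\prod_i|2S_i-1|$. Since $|2S_i-1|=\rho_i+(1-\rho_i)O_i$,
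\[
\E\prod_i|2S_i-1|=\sum_{J\subseteq[k]}\ \prod_{i\notin J}\rho_i\prod_{i\in J}(1-\rho_i)\ \E\prod_{i\in J}O_i .
\]
For non-empty $J$, privacy gives $\E\prod_{i\in J}O_i\le\min_{i\in J}\delta_i$.

All these bounds hold with equality for the protocol that draws a public uniform $U\in[0,1]$ and opens the parties with $U\le\delta_i$. Given $U=u$, the XOR of the reports is correct with probability $\frac12+\frac12\prod_{i:\delta_i<u}\rho_i$ on every input. This proves the formula for both notions of accuracy.

For four-letter randomized response the $O_i$ are independent, so $\E\prod_{i\in J}O_i=\prod_{i\in J}\delta_i$. If $J$ consists of two parties with positive $\delta_i$, this is strictly less than $\min_{i\in J}\delta_i$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:necessary}}
\label{app:necessary}

Call a countdown protocol \emph{saturated} if $\Delta_i(x)=\delta_i$ for all $i$ and $x$. The next lemma builds a task that forces good protocols to resemble a given saturated one. Distances are in the maximum norm.

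\begin{lemma}
\label{lem:expose}
Let $\Sigma\subseteq G$ be the support of the final state of a saturated countdown protocol. There are a task and a constant $c>0$ such that every private protocol whose average accuracy is $g$ below the optimum satisfies
\[
c\,\E\dist(Z,\Sigma)+\sum_i\big(\delta_i-\E\varphi_i(Z_i)\big)\le g .
\]
In particular, an optimal protocol has $Z\in\Sigma$ almost surely and $\Delta_i(x)=\delta_i$ for all $i$ and $x$.
\end{lemma}
\begin{proof}
The function $\varphi_i$ is convex and piecewise affine on $[0,1]$, with kinks at $q_i$ and $p_i$. So there are $c>0$ and affine functions $\ell_{i,a}$, for $a\in G_i$, with
\[
\ell_{i,a}(a)=\varphi_i(a),\qquad\ell_{i,a}(z)\le\varphi_i(z)-c|z-a|\quad\text{for }z\in[0,1].
\]
Take $\cY=\Sigma$ and $W(x,y)=\sum_i\ell_{i,y_i}(x_i)$. The accuracy of a decision $Y$ is
\[
\E\sum_i\ell_{i,Y_i}(Z_i)\le\sum_i\E\varphi_i(Z_i)-c\,\E\dist(Z,\Sigma).
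\]
By \eqref{eq:phi}, $\E\varphi_i(Z_i)\le\delta_i$, with equality only if $\Delta_i(x)=\delta_i$ for all $x$. The saturated protocol with $Y=S$ has accuracy $\sum_i\delta_i$, which is therefore the optimum.
\end{proof}

\topic{Proof of part (a).}
If all $\delta_i=0$, randomized response is optimal for all tasks. Otherwise, suppose that some private protocol $P$ is optimal for all tasks. Let $U$ be a public uniform variable in $[0,1]$. The protocol that opens the parties with $U\le\delta_i$ is saturated. By Lemma~\ref{lem:expose}, $P$ ends in the support of that protocol, and under $P$ we have $\prob(O_i=1|x)=\delta_i$ for all $i$ and $x$.

Suppose first that two of the $\delta_i$ are positive, say $0<\delta_1\le\delta_2$. Then $O_1\le O_2$ under $P$. Apply the lemma again, to the saturated protocol that instead opens party 2 when $U\ge1-\delta_2$. If $\delta_1+\delta_2\le1$, we get $O_1+O_2\le1$ under $P$, so $O_1=0$. Otherwise we get $O_1+O_2\ge1$, so $O_2=1$. Both conclusions contradict $0<\delta_1\le\delta_2<1$.

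Suppose next that only $\delta_1$ is positive. Under $P$, we have $Z_2\in\{q_2,p_2\}$, and $O_1$ is independent of $X_2$. Hence $\E[O_1(1-2Z_2)]=0$, which gives $\prob(O_1=1,Z_2=q_2)=\delta_1/2$.

Consider the task in which the observer may abstain, scoring $0$, or guess $x_1$, scoring $1-2x_2$ if right and $-\lambda_1$ if wrong. When party 1 is closed, a guess has expected score at most $p_1-\lambda_1q_1=0$. So the best accuracy of a protocol that ends in $G$ with party 2 closed is $\rho_2\,\prob(O_1=1,Z_2=q_2)$. Now open party 1 with probability $\min\{1,\delta_1/p_2\}>\delta_1$ if party 2 reports $0$, and never otherwise. This protocol is private and beats $P$, a contradiction. \hfill$\square$

\topic{Proof of part (b).}
It remains to prove the lower bound. We construct a saturated protocol whose support contains a special set $K$ of four states. We then show that a nearly optimal protocol must often end near $K$, and that a short protocol cannot do so unless it loses accuracy.

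\smallskip\noindent\emph{Step 1: the task.}
\emph{Rule $+$} queries party 1 when the reports of parties 1 and 2 agree, and party 2 when they differ, until one of them opens. \emph{Rule $-$} exchanges the roles of the two parties. The rules leave $(s_1,s_2)$ in
\[
T_+=\{(0,q),(p,0),(1,p),(q,1)\}\quad\text{and}\quad T_-=\{(q,0),(0,p),(p,1),(1,q)\},
\]
respectively. Each rule is invariant under the rotation $(s_1,s_2)\mapsto(1-s_2,s_1)$, so started from $\pi_0$ it ends uniformly on its four points. By \eqref{eq:open}, on every input, the probabilities that party 1 opens under the two rules add up to $p+q=1$. The same holds for party 2.

Describe $(s_3,s_4,s_5)$ by a \emph{word} in $\{0,1,*\}^3$, where $*$ marks a closed party. The words in
\[
\cA=\{000,\ 111,\ 01{*},\ {*}01,\ 1{*}0\},
\]
read as subcubes, partition $\{0,1\}^3$. Put $\eta=\delta/3\le1/7$. After the first stage, a public coin selects one of the following branches.
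\begin{itemize}
\item For each of the four sets $J\subseteq\{3,4,5\}$ with $|J|\ge2$, with probability $\eta$: open the parties in $J$, and run rule $+$ if the resulting word is in $\cA$.
\item With probability $\eta$: run rule $-$.
\item With probability $2\eta$: open parties 1 and 2.
\item With probability $1-7\eta$: stop.
\end{itemize}
Each of the parties $3,4,5$ opens with probability $3\eta$. On every input exactly one $J$ yields a word in $\cA$, so rule $+$ is run with probability $\eta$. Hence parties 1 and 2 each open with probability $\eta+2\eta$. The protocol is therefore saturated.

Let $\Sigma$ be its support, take the task of Lemma~\ref{lem:expose}, and put $K=T_+\times\{(0,0,0)\}$. Every $s\in\Sigma$ has the following properties.
\begin{itemize}
\item[(i)] The number of open parties among $3,4,5$ is $0$, $2$ or $3$.
\item[(ii)] The word of $s$ is in $\cA$ if and only if $(s_1,s_2)\in T_+$. If $(s_1,s_2)\in T_-$, the word is ${*}{*}{*}$.
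\item[(iii)] If party 1 or 2 is open and two of $s_3,s_4,s_5$ are $0$, then $s\in K$.
\end{itemize}
Fix $c_0=q/6$. For a private protocol, let $g$ be the optimal accuracy minus its accuracy.

\smallskip\noindent\emph{Step 2: there is $c_1>0$ such that every private protocol satisfies}
\begin{equation}
g+\prob\big(\dist(Z,K)<c_0\big)\ge c_1 .
\label{eq:mass}
\end{equation}
Suppose not. Take a sequence of protocols along which the left side tends to zero, and let $\pi$ be a weak limit point of the laws of $Z$. By Lemma~\ref{lem:expose}, $\pi$ is carried by $\Sigma\setminus K$. The expressions \eqref{eq:slack} are continuous in the law of $Z$. For $\pi$ they are thus at most $\delta$, and by the lemma their average over $x$ is $\delta$. Hence
\begin{equation}
2^5\sum_s\pi(s)\,o_i(s)\,b(s,x)=\delta\qquad\text{for all }i,x .
\label{eq:sat}
\end{equation}

Let $u_J(x)$ be the sum of $2^5\pi(s)b(s,x)$ over the states whose set of open parties among $3,4,5$ is $J$. By (i) and \eqref{eq:sat}, we have $u_{34}=u_{35}=u_{45}$ and $2u_{35}+u_{345}=\delta$. Take an input with $x_3x_4x_5=000$. There $u_{345}=0$, because $\pi(K)=0$, and so $u_{35}>0$. Party 4 is closed in the states counted by $u_{35}$, so $u_{35}$ stays positive when $x_4$ is flipped. Thus $u_{34}>0$ at an input with $x_3x_4x_5=010$. In other words, $\pi$ gives positive mass to the word $01*$.

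Next fix $\xi=(x_3,x_4,x_5)$. Subtract \eqref{eq:sat} for $i=2$ from \eqref{eq:sat} for $i=1$, multiply by $(-1)^{x_1+x_2}$, and sum over $x_1,x_2$. The resulting coefficient $(o_1-o_2)(1-2s_1)(1-2s_2)$ is $\rho$ on $T_+$, is $-\rho$ on $T_-$, and vanishes elsewhere. Therefore
\[
\sum_{s:\,(s_1,s_2)\in T_+}\pi(s)\,b\big((s_3,s_4,s_5),\xi\big)=\sum_{s:\,(s_1,s_2)\in T_-}\pi(s)\,b\big((s_3,s_4,s_5),\xi\big).
\]
For $\xi=000$ the left side is $\pi(K)=0$. By (ii), the factors $b$ on the right are positive on $\Sigma$, so $\pi$ gives no mass to states with $(s_1,s_2)\in T_-$. For $\xi=010$ the right side is then zero, while the word $01*$ makes the left side positive. This contradiction proves \eqref{eq:mass}.

\smallskip\noindent\emph{Step 3: protocols with at most $r$ rounds.}
Below, $C_1,C_2,\dots$ depend only on $\varepsilon$ and $\delta$. Let $M_t$ be the conditional expectation of $\dist(Z,\Sigma)$ given the first $t$ messages. Put $M^*=\max_{t\le r}M_t$ and $\sigma(z)=z_3+z_4+z_5$. We first show that
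\begin{equation}
\dist(Z^t,K)\le\frac3q\Big(\frac2d\Big)^{r}\big(M_t+\sigma(Z^t)\big),\qquad\text{where }d=\min\{q,\rho\}.
\label{eq:back}
\end{equation}
By (ii), $\sigma\ge q$ on $\Sigma\setminus K$. By considering the point of $\Sigma$ nearest to $z$, we get $\dist(z,K)\le\frac3q(\dist(z,\Sigma)+\sigma(z))$ for all $z\in[0,1]^5$.

Distinct points of $K$ differ by at least $d$ in each of the first two coordinates. So at most one of them lies at distance less than $d/2$ from a given axis-parallel line. Call that point $\kappa$, or choose any $\kappa\in K$ if there is none. Every point $z$ of the line within the cube satisfies $\|z-\kappa\|\le\frac2d\dist(z,K)$. Given the first $t$ messages, $Z^{t+1}$ lies on such a line and has mean $Z^t$. By Jensen's inequality, $\dist(Z^t,K)$ is at most $2/d$ times the conditional expectation of $\dist(Z^{t+1},K)$. Iterating up to $Z^r=Z$, and using that $\sigma(Z^t)$ is a martingale, gives \eqref{eq:back}.

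We next bound $\sigma$ near $K$. Fix $\kappa\in K$, and let $i\in\{1,2\}$ be the party that is open in $\kappa$. Put $a_0(z)=|z_i-\kappa_i|$ and $(a_1,a_2,a_3)(z)=(z_3,z_4,z_5)$. For $j\in\{1,2,3\}$ consider the multi-affine function
\[
\Psi_j=a_j\Big(q-\sum_{l\in\{0,1,2,3\}\setminus\{j\}}a_l\Big).
\]
On $\Sigma$, each $a_l$ is either $0$ or at least $q$. If the three terms of the sum vanish, then $a_j=0$ by (iii). Hence $\Psi_j\le0$ on $\Sigma$. Since $\Psi_j$ is Lipschitz and $\Psi_j(Z^t)$ is a martingale, $\Psi_j(Z^t)\le C_1M_t$. Consequently,
\begin{equation}
\text{if $a_l(Z^t)\le c_0$ for all $l\ne j$, then }a_j(Z^t)\le\frac{2C_1}q\,M_t .
\label{eq:cert}
\end{equation}

Now consider a transcript with $\dist(Z,K)<c_0$. Let $t$ be the first time at which $\|Z^t-\kappa\|<c_0$ for some $\kappa\in K$. Then $t\ge1$, since $\dist(Z^0,K)=\frac12$. By \eqref{eq:cert}, each of $Z^t_3,Z^t_4,Z^t_5$ is at most $(2C_1/q)M^*$. The point $Z^{t-1}$ differs from $Z^t$ in a single coordinate. If that coordinate is one of $3,4,5$, then \eqref{eq:cert} applies to it at time $t-1$ as well. In all cases $\sigma(Z^{t-1})\le C_2M^*$, and \eqref{eq:back} gives
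\[
c_0\le\dist(Z^{t-1},K)\le C_3(2/d)^rM^* .
\]
By Doob's maximal inequality and Lemma~\ref{lem:expose},
\[
\prob\big(\dist(Z,K)<c_0\big)\le\frac{C_3}{c_0}\Big(\frac2d\Big)^r\,\E\dist(Z,\Sigma)\le C_4\Big(\frac2d\Big)^rg .
\]
Together with \eqref{eq:mass}, this yields $g\ge c_1/\big(1+C_4(2/d)^r\big)$, which is the required lower bound. \hfill$\square$

\end{document}
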